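\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Lcl}{L_{\mathrm{cl}}}
\newcommand{\Lqu}{L_{\mathrm{qu}}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calF}{\mathcal{F}}

\title{The Price of Beating Factor Two in Histogram Learning\\
with Classical and Quantum Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $p$ be an arbitrary density on $[0,1)$, and let $\opt_k(p)$ be its $L_1$
distance from the nearest histogram with $k$ pieces. Chan, Diakonikolas,
Servedio and Sun showed that for $C<2$, no finite number of samples lets a
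learner reach error $C\cdot\opt_k(p)+\eps$ with probability $51/100$. Their
argument confuses two scenarios, so it does not apply to a learner that may name
two hypotheses. We determine how many hypotheses are needed.

Fix $k$, put $r=\lfloor (k-1)/2\rfloor$, and fix $1<C<2$ outside an explicit
finite set. The shortest list that contains a hypothesis of this accuracy has
size $\tilde\Theta(\eps^{-\sigma})$, where
\[
\sigma=\max_{0\le i\le r}\bigl(\lceil (2-C)i\rceil+\lceil (2-C)(r-i)\rceil\bigr)
=(2-C)k/2+O(1).
\]
The lower bound holds for every sample size, and the upper bound uses
$\tilde O(k/\eps^2)$ samples. Likewise, the best possible success probability
for a single hypothesis is $\tilde\Theta(\eps^{\sigma})$. If the learner receives
\emph{quantum} samples, i.e., copies of the state $\sqrt p$, then the threshold
remains at $C=2$, but the optimal list size falls to
$\tilde\Theta(\eps^{-\sigma/2})$. At $C=1$ the exponent jumps to $2k-2$ in both
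models.
\end{abstract}

\section{Introduction}

An impossibility result in statistics says that the data do not single out a good
hypothesis. It leaves a quantitative question open: \emph{after the data have
been used as well as possible, how many hypotheses are still in contention?}
If the answer is two, then one bit of outside knowledge removes the obstacle. If
the answer is as large as the whole model, then the data were of no help. We
answer this question for the agnostic learning of histograms.

A density on $[0,1)$ is \emph{$k$-flat} if it is constant on each part of some
partition into at most $k$ intervals. For a target density $p$, let $\opt_k(p)$
be the infimum of $\|p-q\|_1$ over $k$-flat densities $q$. We call a density $h$
\emph{$(C,\eps)$-accurate} if
\[
\|h-p\|_1\le C\cdot\opt_k(p)+\eps .
\]
Chan, Diakonikolas, Servedio and Sun~\cite{CDSS14} gave a near-linear time
algorithm that finds such an $h$ for some constant $C$. They also proved that
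$C<2$ cannot be achieved with probability $51/100$ from any number of samples,
even for $k=2$ and even if $h$ is unrestricted. Since $C=2$ is achievable, this
identifies the threshold, and the same construction supplies the matching lower
bound for general hypothesis selection~\cite{BKM19}.

That construction makes the learner confuse the uniform density with a random
perturbation of one other $2$-flat density. It says nothing about a learner that
is allowed two guesses. At the other extreme, $(1/\eps)^{O(k)}$ guesses suffice
for $C=1$, because one can list essentially all $k$-flat densities. We study the
range in between:

\begin{quote}
\emph{How many hypotheses must a learner name so that one of them beats the
factor $2$ by a prescribed margin? Does the answer change if the samples are
quantum?}
\end{quote}

A \emph{learner with list size $L$} receives finitely many samples and outputs at
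most $L$ arbitrary densities. It \emph{succeeds} if one of them is
$(C,\eps)$-accurate. The number of samples may depend on $k$, $C$ and $\eps$ in any
way, but not on $p$. A \emph{classical} sample is an independent draw from $p$. A
\emph{quantum} sample is a copy of the unit vector $\sqrt p\in L^2[0,1)$, and the
learner may measure all its copies jointly. Let $\Lcl(k,C,\eps)$ and
$\Lqu(k,C,\eps)$ be the least list sizes with which success probability $9/10$ can
be guaranteed for every $p$. Throughout the paper,
\[
r=\Bigl\lfloor\frac{k-1}2\Bigr\rfloor,\qquad
\sigma_r(\theta)=\max_{0\le i\le r}
\bigl(\lceil\theta i\rceil+\lceil\theta(r-i)\rceil\bigr)\quad(0\le\theta\le1).
\]
This is a nondecreasing step function with
$\theta r\le\sigma_r(\theta)<\theta r+2$. It can jump only at fractions with
denominator at most $r$.

\begin{theorem}[Main]\label{thm:main}
Fix $k\ge3$ and $C\in(1,2)$, where $C$ is not a fraction with denominator at most
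$r$. Let $\sigma=\sigma_r(2-C)$. As $\eps\to0$,
\[
\Lcl(k,C,\eps)=\tilde\Theta\bigl(\eps^{-\sigma}\bigr),\qquad
\Lqu(k,C,\eps)=\tilde\Theta\bigl(\eps^{-\sigma/2}\bigr),
\]
where $\tilde\Theta$ hides powers of $\log(1/\eps)$ that depend on $k$ and $C$.
Moreover, for every fixed $C\in(1,2)$, as $k\to\infty$ and $\eps\to0$ at any
relative rate,
\[
\log\Lcl=(1+o(1))\,\frac{(2-C)k}2\log\frac1\eps,\qquad
\log\Lqu=(1+o(1))\,\frac{(2-C)k}4\log\frac1\eps .
\]
\end{theorem}

For example, with three pieces, the factor $1.99$ costs $\tilde\Theta(1/\eps)$
hypotheses, and so does the factor $1.01$. With quantum samples both cost
$\tilde\Theta(1/\sqrt\eps)$. With seven pieces the classical exponent is $3$ for
$C<3/2$ and $2$ for $C>3/2$. At a jump of $\sigma_r$ we show only that the exponent
lies between the two one-sided limits. The lists are produced from
$\tilde O(k/\eps^2)$ classical or $\tilde O(k/\eps^3)$ quantum samples, and no
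larger sample reduces the exponent.

The exponents have a simple explanation. A sample reveals local averages of $p$,
whereas $L_1$ approximation depends on local medians. The medians can form $r$
narrow bumps and dips that leave no trace in the averages. Each can be hidden in
about $1/\eps$ places, and a good hypothesis has to locate a fraction $2-C$ of the
bumps and the same fraction of the dips. Quantum samples also reveal local
averages of $\sqrt p$. This exposes any bump whose relative height is much more
than $\sqrt\eps$. Lower bumps must be wider in order to matter, so only about
$1/\sqrt\eps$ hiding places remain.

The two boundary cases behave differently.

\begin{theorem}[Boundary cases]\label{thm:ends}
The following hold with $L$ equal to either $\Lcl$ or $\Lqu$.
\begin{enumerate}
\item[(i)] For every $k\ge2$, $\log L(k,1,\eps)=(2k-2)\log(1/\eps)\pm O(k)$.
\item[(ii)] For fixed $C\in(1,2)$ and $\eps\to0$,
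$\Omega(\log(1/\eps))\le L(2,C,\eps)\le(\log(1/\eps))^{O(1)}$.
\end{enumerate}
\end{theorem}

Thus listing all histograms is essentially optimal at $C=1$, while any fixed slack
above $1$ divides the exponent by at least $4$ classically and at least $8$
quantumly. Part~(ii) shows that the lower bound of~\cite{CDSS14} survives quantum
samples. It also shows that the case $k=2$, which is the one treated there, cannot
exhibit the polynomial lower bound of Theorem~\ref{thm:main}.

\medskip
\noindent{\bf Applications.}
Our lower bounds are bounds on the ratio of list size to success probability
(Theorem~\ref{thm:lower}). This has three consequences, for $k$ and $C$ as in
Theorem~\ref{thm:main}.

First, the constant $51/100$ of~\cite{CDSS14} can be replaced by $O(\eps^\sigma)$.
This is optimal up to logarithmic factors, since a learner can output a random
member of our list.

Second, suppose that an advisor who sees both $p$ and the sample may send the
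learner a message. Then $(\sigma+o(1))\log(1/\eps)$ bits are necessary and
sufficient for a classical learner. They are necessary because the learner could
guess the message, and sufficient because the message can be an index into the
list. For a quantum learner, whose advisor sees $p$ and the measurement outcomes,
half as many bits are necessary and sufficient.

Third, a common way to design agnostic learners, used in
\cite[Section~3.2]{CDSS14}, is to generate polylogarithmically many candidates
and then run a tournament. Such a pool cannot beat the factor $2$, even if an
oracle points to its best member.

All the lower bounds remain valid for any class that contains the $k$-flat
densities, such as $k$-piece polynomials, because enlarging the class can only
decrease $\opt$.

\medskip
\noindent{\bf Related work.}
The approximation factor in near-linear time was improved to $3+o(1)$ by Acharya,
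Diakonikolas, Li and Schmidt~\cite{ADLS17}, and to $2+o(1)$ by Hao, Jain, Orlitsky
and Ravindrakumar~\cite{HJOR22}. For arbitrary finite classes the factor $2$ is
due to Bousquet, Kane and Moran~\cite{BKM19}. It is now attained with the optimal
sample size~\cite{BBEKM21,KST26,AACSSZ26}. These works concern a single
hypothesis and do not go below $2$. We borrow from~\cite{BKM19,HJOR22} the idea of
a baseline that is almost as close to every member of the class as $p$ is, and
from~\cite{CDSS14} the geometric guessing of $\opt_k(p)$.

The closest earlier lower bound is due to Aamand, Aliakbarpour, Chen and
Silwal~\cite{AACS26}. They construct $n$ hypotheses among which a \emph{proper}
learner beats the factor $3$ with probability at most $(1+o(1))/n$. Their hard
targets, like those of~\cite{CDSS14,BKM19}, separate medians from means by rare
spikes and holes, and so do ours. Our bound concerns unrestricted hypotheses and
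the factor $2$, and we match it with an algorithm.

Learning with lists originates in clustering and robust
statistics~\cite{BBV08,CSV17}, and has recently been studied for estimation under
squared loss~\cite{ZGSR26}. Quantum examples were introduced in~\cite{BJ99}. They
change the sample complexity of distribution-free classification by only a
constant factor~\cite{AdW18}. Our indistinguishability proof discards repeated
coordinates, as in the analysis of random subset states~\cite{GB23,JMW23}.
Lemma~\ref{lem:share} extends the two-agent bound on ``agreeable sets''
\cite{MS19} from the fraction $1/2$ to arbitrary fractions. We know of no earlier
bound on list size for $C<2$ beyond the two extremes described above, and of no
earlier study of the approximation factor with quantum samples.

\section{Preliminaries}\label{sec:prelims}

We assume $k\ge2$ and $0<\eps\le1/10$. Logarithms are to base $2$, intervals are
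half-open, $\|\cdot\|$ is the $L_1$ norm, and $g(A)=\int_Ag$. Constants in
$O(\cdot)$ are absolute unless stated otherwise. To treat both models at once we
put
\[
\beta=1\ \text{ for classical samples},\qquad
\beta=1/2\ \text{ for quantum samples}.
\]
Two densities satisfy $\|h-p\|=2\int(h-p)_+=2\int(p-h)_+$. For an integrable
$g\ge0$ let $\bar g=g/\int g$, and let $\bar g$ be uniform if $g=0$. Either
$\bar g\ge g$ everywhere or $\bar g\le g$ everywhere, so
\begin{equation}\label{eq:normalize}
\|\bar g-p\|\le2\max\Bigl\{\int(g-p)_+,\ \int(p-g)_+\Bigr\}.
\end{equation}

For a partition $\calI$ into intervals, the \emph{flattening} $g^{\calI}$ equals
$g(I)/|I|$ on each $I\in\calI$. If $q$ is $k$-flat and $p(I)\le\kappa$ for all
$I\in\calI$, then
\begin{equation}\label{eq:flatten}
\|p^{\calI}-q\|\le\|p-q\|+2k\kappa .
\end{equation}
Indeed, flattening does not increase the distance to $q$ on an interval where $q$
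is constant. On each of the other intervals, of which there are fewer than $k$, it
changes $p$ by at most $2\kappa$. By \eqref{eq:flatten} and the triangle
inequality, an accurate estimate of $p^{\calI}$ achieves $C=2$ with a single
hypothesis.

\smallskip
\noindent{\bf Quantum learners.}
A quantum learner with $n$ samples is a positive operator-valued measure
$\mathsf M$ on $L^2([0,1)^n)$ whose outcomes are lists. On target $p$ its output
lies in a set $A$ with probability $\langle\psi,\mathsf M(A)\psi\rangle$, where
$\psi=(\sqrt p)^{\otimes n}$. Measuring the position of a quantum sample yields a
classical sample, so classical learners are a special case. We will use the
inequality
\begin{equation}\label{eq:trace}
|\langle u,\mathsf M(A)u\rangle-\langle v,\mathsf M(A)v\rangle|
\le(\|u\|_2+\|v\|_2)\,\|u-v\|_2 ,
\end{equation}
which holds because $\mathsf M(A)$ has operator norm at most $1$.

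\smallskip
\noindent{\bf The VC inequality.}
Let $\hat p$ be the empirical measure of $m$ independent draws from $p$. Then
$\E\sup_A|\hat p(A)-p(A)|=O(\sqrt{d/m})$, where $A$ ranges over unions of at most
$d$ intervals~\cite[Chapters~3--4]{DL01}.

\smallskip
\noindent{\bf Intervals of small mass.}
We use the following consequence of the partitioning lemma stated
in~\cite[Section~2]{CDSS14}.

\begin{lemma}\label{lem:partition}
For $\kappa\in(0,1/2)$, from $O(\kappa^{-1}\log\kappa^{-1})$ draws one can find,
with probability at least $99/100$, a partition of $[0,1)$ into $O(1/\kappa)$
intervals, each of $p$-mass at most $\kappa$.
\end{lemma}

\section{The algorithm and its analysis}\label{sec:algorithm}

This section proves the upper bounds. Section~\ref{sec:mainalg} treats $1<C<2$,
and Section~\ref{sec:one} treats $C=1$.

\subsection{The main algorithm}\label{sec:mainalg}

\begin{theorem}\label{thm:upper}
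Let $1<C<2$ and $0<\eta\le C-1$. In either model there is a learner that succeeds
with probability at least $9/10$ and whose list size satisfies
\[
\log L\le\beta\,\sigma_r(2-C+\eta)\log\frac1\eps
+O\Bigl(\frac k\eta\log\frac{\log(1/\eps)}\eta\Bigr).
\]
It uses $\tilde O(k/(\eta\eps^2))$ classical samples or
$\tilde O(k/(\eta\eps^3))$ quantum samples.
\end{theorem}

\subsubsection{Intuition for the algorithm}

Let $q$ be a nearly optimal $k$-flat density. The algorithm first builds a
histogram $f$, the \emph{baseline}, with $\|f-q\|$ not much larger than $\|p-q\|$.
This alone gives a factor close to $2$. To do better, it guesses part of the step
function $q-f$ and adds it to $f$.

Each step of $q-f$ needs to be guessed only to constant relative accuracy. Its
height and width are cheap to specify, and its position is the expensive part. The
position is also cheap if the step touches a breakpoint of $f$, or a shorter step
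that has already been located. Each remaining step uses up two breakpoints of $q$,
so there are at most $r$ of them. A combinatorial lemma selects
$\sigma_r(2-C+\eta)$ of these that, together with the steps located from them,
account for enough of both the positive and the negative part of $q-f$.

A selected step is located by a pointer. Pointers are needed only where $p$ may
differ from $f$. The algorithm therefore computes an \emph{envelope}, which is an
upper estimate of $|p-f|$, and spaces the pointers evenly with respect to it. The
envelope has constant mass for classical samples and mass about
$\sqrt{\opt_k(p)}$ for quantum samples. This is the only difference between the
two models.

\subsubsection{The algorithm}

Put
\[
\lambda=\eta/100,\qquad\xi=\eps/100,\qquad R=\lceil2k/\lambda\rceil+3k,\qquad
s=\sigma_r(2-C+\eta).
\]
The quantum algorithm uses the following measurement, defined by a partition
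$\calI$. For each $I\in\calI$ there are two outcomes. One corresponds to the line
spanned by $\ind_I$, and the other, called ``$I$ is rough'', to the orthogonal
complement of that line in $L^2(I)$. On $\sqrt p$ the second outcome has
probability
\[
D_I=\min_{c}\int_I(\sqrt p-c)^2 .
\]

\begin{framed}
\noindent{\bf Algorithm {\tt List-Histograms}}
\begin{enumerate}
\item Use Lemma~\ref{lem:partition} to find a partition $\calI$ into $O(R/\xi)$
\emph{fine intervals}, each of mass at most $\xi/(20R)$.

\item Take $m$ new draws, and let $f_0$ be their histogram on $\calI$. Here
$m=O(R/\xi^2)$ in the classical model and $m=O(R/\xi^3)$ in the quantum model. In
the quantum model, also measure $m$ further copies as above, and let $\hat D_I$ be
the frequency of the outcome ``$I$ is rough''.

\item For $t=\xi,2\xi,4\xi,\dots$, up to the first value that is at least $2$, put
$\tau=\lambda t/k$ and $\mu=\lambda t/R$, and do the following.
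\begin{enumerate}
\item Cut $[0,1)$ into \emph{cells} from left to right. The cell that starts at $x$
ends at the first $y>x$ for which $y=1$, or $f_0([x,y))=1/k$, or
\[
\max_{x\le z\le y}\Bigl|f_0([x,z))-\frac{z-x}{y-x}\,f_0([x,y))\Bigr|=\tau .
\]
Skip this $t$ if more than $R-k$ cells are needed. Otherwise let $\calP$ be the
partition into cells, and let $f=(f_0)^{\calP}$.

\item Define the envelope $\nu$. In the classical model $\nu=2f$. In the quantum
model
\[
\nu=|f_0-f|+\sum_{I\in\calI}4\sqrt{f_0(I)\hat D_I}\ \frac{\ind_I}{|I|}.
\]
Skip this $t$ if $\int\nu>17\,t\,\xi^{-\beta}$.

\item For each multiple $w$ of $\mu/2$ with $0<w<\int\nu$, choose a point $z$ with
$\nu([0,z))=w$. Call these points \emph{pointers}.

\item For every description (defined below) whose function $h$ is nonnegative, add
$\bar h$ to the list.
\end{enumerate}
\end{enumerate}
\end{framed}

A \emph{description} starts with a set of \emph{seeds}. These are at most $s$
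pointers, together with any set of left and right ends of cells. Each seed belongs
to a cell and carries a rooted tree. Every node has at most two children, and there
are at most $R$ nodes in all. Each node is labelled with an interval, and has a
\emph{reference point}: the seed if the node is a root, and the left endpoint of
its parent's interval otherwise. A node whose seed belongs to the cell $I$ has the
following labels:
\begin{itemize}
\item an integer \emph{scale} $\ell$ with $0\le\ell\le\log(1/(k\mu))$;
\item a nonempty interval $\tilde J\subseteq I$, whose endpoints lie within
$2^{1-\ell}|I|$ of the reference point and on the grid of mesh
$\lambda2^{-\ell-1}|I|$ that starts at the left end of $I$;
\item an integer \emph{weight} $a$.
\end{itemize}
The weights must satisfy $\sum|a|\le3R/\lambda$. The function of the description is
\[
h=f+\sum_{\text{nodes}}a\,\mu\,\frac{\ind_{\tilde J}}{|\tilde J|}.
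\]

\subsubsection{Analysis of the algorithm and proof of Theorem~\ref{thm:upper}}

The sample bounds follow from $R=O(k/\eta)$. We next bound the list size.

\begin{lemma}\label{lem:count}
The list size satisfies
$\log L\le\beta s\log(1/\eps)+O\bigl(R\log(\log(1/\eps)/\lambda)\bigr)$.
\end{lemma}
\begin{proof}
There are $O(\log(1/\eps))$ values of $t$. Fix one that is not skipped. There are
at most $BR$ pointers, where $B=34\xi^{-\beta}/\lambda$. The number of sets of at
most $s$ pointers is therefore at most
\[
\sum_{i\le s}\frac{(BR)^i}{i!}\le B^se^R .
\]
The cell ends and the shapes of the trees can be chosen in $2^{O(R)}$ ways. Since
$k\mu=\Omega(\lambda^2\xi)$, there are $O(\log(1/(\lambda\xi)))$ scales. Given its
scale and its reference point, a node has $O(1/\lambda^2)$ possible intervals. The
weights can be chosen in $(O(1/\lambda))^R$ ways. Multiply these bounds and use
$s\le r\le R$.
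\end{proof}

We turn to correctness, beginning with the estimates made in Steps 1 and 2.

\begin{lemma}\label{lem:estimates}
With probability at least $9/10$, Step 1 succeeds and the following hold.
\begin{enumerate}
\item[(a)] Every family of at most $2R$ disjoint intervals $J$ satisfies
$\sum_J|f_0(J)-p(J)|\le\xi$.
\item[(b)] In the quantum model, both
$\sum_{I\in\calI}(\sqrt{f_0(I)}-\sqrt{p(I)})^2$ and
$\sum_{I\in\calI}(\sqrt{\hat D_I}-\sqrt{D_I})^2$ are at most $(\xi/8)^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
By the VC and Markov inequalities, with probability $99/100$ the empirical measure
is within $\xi/20$ of $p$ on every union of at most $4R$ intervals. It agrees with
$f_0$ on unions of fine intervals. Let $J^\circ$ be the union of the fine intervals
contained in $J$. Grouping the terms by sign gives
$\sum_J|f_0(J^\circ)-p(J^\circ)|\le\xi/10$. The sets $J\setminus J^\circ$ are
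covered by at most $4R$ fine intervals, whose union has $p$-mass at most $\xi/5$
and $f_0$-mass at most $\xi/4$. This proves (a).

If $\hat x$ is the frequency in $m$ trials of an event of probability $x>0$, then
\[
\E(\sqrt{\hat x}-\sqrt x)^2\le\E(\hat x-x)^2/x\le1/m .
\]
Each sum in (b) thus has expectation at most $|\calI|/m$. By Markov's inequality,
both bounds hold with probability $99/100$ for a suitable $m=O(R/\xi^3)$.
\end{proof}

From now on we assume that these events occur. Fix a $k$-flat density $q$ with
$\omega:=\|p-q\|\le\opt_k(p)+\xi$. Consider the first value of $t$ in Step 3 with
$t\ge\omega$. Then
\[
\max\{\omega,\xi\}\le t\le\min\{2\omega+\xi,\,4\}.
\]
Put $\delta=2\lambda t+\xi$. Let $\calR$ be the partition obtained by cutting the
cells at the breakpoints of $q$. We call its members \emph{pieces}. Both $f$ and
$q$ are constant on each piece.

\begin{lemma}\label{lem:baseline}
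Step 3(a) produces at most $R-k$ cells, so there are at most $R$ pieces. Moreover,
\[
\sum_{J\in\calR}|f(J)-p(J)|\le\delta
\qquad\text{and}\qquad\|f-q\|\le\omega+\delta\le3t .
\]
\end{lemma}
\begin{proof}
The quantities in Step 3(a) are continuous in $y$ and tend to $0$ as
$y\downarrow x$, so the cells are well defined. At most $k$ cells have $f_0$-mass
$1/k$, at most $k-1$ contain a breakpoint of $q$ in their interior, and at most one
ends at $1$. On any other cell $I$ the density $q$ is constant and the maximum in
Step 3(a) equals $\tau$. Let the maximizing point split $I$ into $I'$ and $I''$, and
put $\alpha=|I'|/|I|$. Then
\begin{align*}
\tau=|f_0(I')-\alpha f_0(I)|
&=\bigl|(1-\alpha)(f_0-q)(I')-\alpha(f_0-q)(I'')\bigr|\\
&\le|(f_0-q)(I')|+|(f_0-q)(I'')| .
\end{align*}
Summing over any $j\le R$ such cells and using Lemma~\ref{lem:estimates}(a) gives
$j\tau\le\omega+\xi\le2t$, that is, $j\le2k/\lambda$. As $2k/\lambda<R$, there are
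at most $2k/\lambda$ such cells. The total is at most $2k+2k/\lambda\le R-k$.

The distribution functions of $f$ and $f_0$ agree at the ends of cells and differ
by at most $\tau$ everywhere. Hence
$\sum_{J\in\calR}|f(J)-f_0(J)|\le2(k-1)\tau\le2\lambda t$. Together with
Lemma~\ref{lem:estimates}(a), this gives the first inequality. The second follows
from $\|f-q\|=\sum_{J\in\calR}|f(J)-q(J)|$.
\end{proof}

\begin{lemma}\label{lem:envelope}
The envelope satisfies $\int\nu\le17\,t\,\xi^{-\beta}$ and
\[
\sum_{J\in\calR}\Bigl(\int_J|p-f|-\nu(J)\Bigr)_+\le2\delta .
\]
\end{lemma}
\begin{proof}
In the classical model $\int\nu=2\le2t/\xi$. Also
$\int_J|p-f|\le2f(J)+|p(J)-f(J)|$, so Lemma~\ref{lem:baseline} gives the claim.

Now consider the quantum model. Let $I$ be a fine interval and let $c$ be the
average of $\sqrt p$ on $I$, so that $c^2|I|\le p(I)$. By Cauchy--Schwarz,
\[
\int_I|p-p^{\calI}|\le2\int_I|p-c^2|
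\le2\sqrt{D_I}\,\Bigl(\int_I(\sqrt p+c)^2\Bigr)^{1/2}\le4\sqrt{p(I)D_I}.
\]
Lemma~\ref{lem:estimates}(b) and Cauchy--Schwarz also give
\[
\|p^{\calI}-f_0\|\le\xi/4,\qquad
\sum_{I\in\calI}\Bigl|\sqrt{p(I)D_I}-\sqrt{f_0(I)\hat D_I}\Bigr|\le\xi/4 .
\]
Write $|p-f|\le|f_0-f|+|p^{\calI}-f_0|+|p-p^{\calI}|$. The first term is part of
$\nu$, and the second has integral at most $\xi/4$. On the fine intervals that lie
inside a single piece, the integral of the third term is bounded by the rest of
$\nu$, up to a total error of $\xi$. There are at most $R$ other fine intervals,
and on them the third term has total integral at most $\xi/10$. The sum in the
lemma is therefore at most $\xi/4+\xi+\xi/10\le2\delta$.

It remains to bound $\int\nu$. By \eqref{eq:flatten} and Lemma~\ref{lem:baseline},
\[
\|f_0-f\|\le\|f_0-p^{\calI}\|+\|p^{\calI}-q\|+\|q-f\|\le5t .
\]
If $q$ is constant on $I$, then
$D_I\le\int_I(\sqrt p-\sqrt q)^2\le\int_I|p-q|$. On each of the fewer than $k$
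other fine intervals, $D_I\le p(I)$. Thus $\sum_ID_I\le2t$, and
\[
\int\nu\le5t+4\Bigl(\sum_I\hat D_I\Bigr)^{1/2}
\le5t+4\bigl(\sqrt{2t}+\xi/8\bigr)\le17\sqrt t\le17\,t\,\xi^{-1/2}.\qedhere
\]
\end{proof}

So our value of $t$ is not skipped. The next lemma explains the function
$\sigma_r$.

\begin{lemma}\label{lem:share}
Let $w^+,w^-$ be nonnegative weight functions on $[r]=\{1,\dots,r\}$, and let
$0\le\theta\le1$. There is a set $T\subseteq[r]$ with $|T|\le\sigma_r(\theta)$ such
that $w^+(T)\ge\theta w^+([r])$ and $w^-(T)\ge\theta w^-([r])$.
\end{lemma}
\begin{proof}
Put $d=\lceil\theta r\rceil$ and fix a sign. Order the elements by decreasing
weight, and let $P_i$ consist of the first $i$ of them. Create $d$ slots, where slot
$j$ accepts the elements of $P_i$ for the least $i$ with
$\lceil\theta i\rceil\ge j$. The sets of elements that can be matched to distinct
slots are the independent sets of a transversal matroid. By the deficiency form of
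Hall's theorem, the rank of a set $X$ is at least
\[
d-\max_{0\le i\le r}\bigl(\lceil\theta i\rceil-|X\cap P_i|\bigr).
\]
With $c=|P_i\setminus X|$ we have
$\lceil\theta i\rceil\le\lceil\theta c\rceil+|X\cap P_i|$. Hence
\[
\operatorname{rank}(X)\ge d-\lceil\theta(r-|X|)\rceil .
\]
In particular every basis fills all $d$ slots, so it has at least $\theta i$
elements in each $P_i$. By summation by parts, it carries at least a fraction
$\theta$ of the total weight.

We now have one matroid for each sign. Edmonds' matroid intersection
theorem~\cite{Edm70} states that the largest common independent set has size
$\min_X(\operatorname{rank}^+(X)+\operatorname{rank}^-([r]\setminus X))$. This is at
least $2d-\sigma_r(\theta)$. Extend such a set to a basis of each matroid, and let
$T$ be the union of the two bases. Then
$|T|\le2d-(2d-\sigma_r(\theta))=\sigma_r(\theta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
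Lemma~\ref{lem:count} gives the list size. We exhibit a description whose
normalized function is accurate.

\smallskip
\noindent\emph{Active pieces.}
Call a piece $J$ \emph{active} if $f(J)\ge\mu$ and $\nu(J)\ge\mu$. If $f(J)<\mu$,
then $\int_J|p-f|\le2\mu+|p(J)-f(J)|$. If $\nu(J)<\mu$, we use
Lemma~\ref{lem:envelope} instead. Since $R\mu=\lambda t$, we obtain
\begin{equation}\label{eq:inactive}
\sum_{J\text{ inactive}}\int_J|p-f|\le2\lambda t+3\delta .
\end{equation}

\noindent\emph{A forest on the active pieces.}
Order the pieces by length, breaking ties by position. An active piece that
contains the left end of its cell or extends to the right end is an
\emph{anchored root}. Any other active piece has both of its neighbours in the same
cell. If one of them is active and earlier in the order, choose such a neighbour as
its parent. Otherwise call the piece a \emph{free root}. This defines a forest in
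which every node has at most two children.

Both endpoints of a free root are breakpoints of $q$. Two free roots cannot be
adjacent, since the later one would have a parent. As $q$ has at most $k-1$
breakpoints, there are at most $r$ free roots.

Give each tree with a free root the weights $w^\pm=\int(f-q)_\pm$, where the
integral is over the pieces of the tree. Apply Lemma~\ref{lem:share} with
$\theta=2-C+\eta$, adding elements of weight zero if there are fewer than $r$ such
trees. \emph{Select} the resulting trees, of which there are at most $s$, and also
all trees with anchored roots. Let $U$ be the union of the active pieces that are
not selected. For each choice of sign,
\begin{equation}\label{eq:unselected}
\int_U(f-q)_\pm\le(1-\theta)\frac{\|f-q\|}2\le(C-1-\eta)\frac{\omega+\delta}2 .
\end{equation}

\noindent\emph{The selected trees form a description.}
The seed of an anchored root is an end of its cell that it touches. A free root
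$J$ has $\nu(J)\ge\mu$, so it contains a pointer, which we take as its seed. Let $J$
be a selected piece in the cell $I$. Choose $\ell$ with
$2^{-\ell-1}<|J|/|I|\le2^{-\ell}$. This scale is allowed, because
$|J|/|I|=f(J)/f(I)\ge k\mu$. Let $\tilde J$ be the longest subinterval of $J$ with
endpoints on the grid of this scale. Then $|\tilde J|\ge(1-2\lambda)|J|$.

The reference point lies in the closure of $J$ or in its parent, and the parent is
adjacent to $J$ and no longer than $J$. So the endpoints of $\tilde J$ are within
$2|J|\le2^{1-\ell}|I|$ of the reference point, as required. Let the weight $a$ be
$(q-f)(\tilde J)/\mu$, rounded to an integer toward zero. Then
$\sum|a|\le\|f-q\|/\mu\le3R/\lambda$.

\smallskip
\noindent\emph{The error.}
The resulting function $h$ lies between $f$ and $q$ at every point, so it is
nonnegative. It equals $f$ outside the selected pieces. On a selected piece,
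$\int_J|h-q|\le2\lambda\int_J|f-q|+\mu$, and these bounds sum to at most
$7\lambda t$. On the active pieces we use $(h-p)_\pm\le(h-q)_\pm+(q-p)_\pm$. With
\eqref{eq:inactive} and \eqref{eq:unselected}, this gives
\[
\int(h-p)_\pm\le(2\lambda t+3\delta)+\frac\omega2
+(C-1-\eta)\frac{\omega+\delta}2+7\lambda t .
\]
By \eqref{eq:normalize} and $t\le2\omega+\xi$,
\[
\|\bar h-p\|\le(C-\eta)\omega+32\lambda t+7\xi
\le(C-\eta+64\lambda)\omega+8\xi\le C\cdot\opt_k(p)+\eps .\qedhere
\]
\end{proof}

\subsection{The case $C=1$}\label{sec:one}

Here a standard net suffices. We include the argument to record its exact size.

\begin{proposition}\label{prop:upperone}
$\Lcl(k,1,\eps)\le(O(1/\eps))^{2k-2}$.
\end{proposition}
\begin{proof}
Use Lemma~\ref{lem:partition} to find $N=O(k/\eps)$ intervals, each of mass at most
$\eps/(8k)$, and put $B=\lceil8k/\eps\rceil$. List all $k$-flat densities whose
breakpoints are endpoints of these intervals and whose parts have masses that are
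multiples of $1/B$. There are at most
$\binom N{k-1}\binom{B+k-1}{k-1}=(O(1/\eps))^{2k-2}$ of them.

Take a $k$-flat $q$ with $\|p-q\|\le\opt_k(p)+\eps/2$. Replace $q$ on each of the
$N$ intervals by its minimum there. This does not increase the number of
breakpoints, and it changes $q$ on fewer than $k$ intervals. Next round the mass of
each part down to a multiple of $1/B$. Each of these two operations increases
$\int(p-q)_+$ by at most $\eps/8$. Finally add the missing mass to the first part,
which does not increase that integral. The result is in the list and is within
$\|p-q\|+\eps/2$ of $p$.
\end{proof}

\section{Lower bounds on list learning}\label{sec:lower}

We now show that the exponents above cannot be improved, whatever the sample size.

\begin{theorem}\label{thm:lower}
Let $k\ge3$, $1\le C<2$ and $0<\eta<2-C$. In either model, suppose that a learner
with list size $L$ and a finite sample size succeeds with probability at least
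$\rho>0$ on every density. Then
\[
\log\frac L\rho\ge\beta\,\sigma_r(2-C-\eta)\log\frac1\eps
-O\Bigl(k\log\frac2\eta\Bigr).
\]
\end{theorem}

The proof has two parts. We first show that any family of nearly uniform histograms
can be hidden from the learner, so that its list must cover the family without
help from the data. We then choose a family that is hard to cover.

\begin{lemma}\label{lem:hide}
Let $0<a\le\lambda\le1/8$ and $0\le\gamma\le1$. Let $\calF$ be a finite set of
$k$-flat densities with rational breakpoints, all satisfying $|q-1|\le a$
everywhere. Put $\pi=0$ in the classical model and $\pi=2a^2/\lambda$ in the quantum
model. Suppose that a learner with list size $L$ succeeds for $C=1+\gamma$ with
probability at least $\rho$ on every density. Then there are densities
$h_1,\dots,h_L$ such that at least a fraction $\rho$ of all $q\in\calF$ satisfy
\begin{equation}\label{eq:cover}
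\min_i\|h_i-q\|\le\frac{\gamma(\|q-1\|+\pi)+2\eps}{1-4\lambda}.
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: a prescribed median with fixed moments.}
For $|v-1|\le a$, let $Y_v$ equal $v$ with probability $1-\lambda$ and
$v-(v-1)/\lambda$ with probability $\lambda$. Then $Y_v\in[0,2]$, $\E Y_v=1$ and
$\E|Y_v-v|=|v-1|$. In the classical model put $X_v=Y_v$.

In the quantum model we also make $\E\sqrt{X_v}$ independent of $v$. Put
$d=a^2/(2\lambda)\le1/16$. Then
\[
d_v:=1-\E\sqrt{Y_v}=\tfrac12\E\bigl(\sqrt{Y_v}-1\bigr)^2
\le\tfrac12\operatorname{Var}(Y_v)\le d .
\]
Let $W$ be uniform on $\{0,2\}$, so that $\E W=1$ and $d_W:=1-\E\sqrt W>1/4$. Let
$X_v$ be a copy of $W$ with probability $(d-d_v)/(d_W-d_v)$, and a copy of $Y_v$
otherwise. This probability is at most $4d=\pi\le2\lambda$, and
$\E\sqrt{X_v}=1-d$.

For every real $y$ we have $\E|W-y|\ge1=\E|W-v|$ and
$\E|Y_v-y|\ge\E|Y_v-v|+(1-2\lambda)|y-v|$. Hence, in both models, $X_v\in[0,2]$,
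$\E X_v=1$, and
\begin{equation}\label{eq:local}
\E|X_v-v|\le|v-1|+\pi,\qquad
\E|X_v-y|\ge\E|X_v-v|+(1-4\lambda)|y-v| .
\end{equation}

\noindent\emph{Step 2: the random target.}
Let $n$ be the learner's sample size. Divide $[0,1)$ into $N$ equal \emph{bins},
where $N$ is a multiple of the denominators of all breakpoints in $\calF$. In what
follows $N\to\infty$ with everything else fixed. Given $q\in\calF$, let $X$ be the
random function that is constant on each bin and has independent values on
different bins. Its value on a bin where $q=v$ is distributed as $X_v$. The target
is $p=\bar X$. Put $Z=\int X$. Then $\|p-X\|=|Z-1|$, and $Z\to1$ in probability.

\smallskip
\noindent\emph{Step 3: the law of the list hardly depends on $q$.}
Let $G\subseteq[0,1)^n$ be the set of tuples whose coordinates lie in distinct
bins. Its complement has measure at most $n^2/N$. Put
$\Psi=\ind_G\cdot(\sqrt X)^{\otimes n}$. Then $\|\Psi\|_2\le2^{n/2}$ and
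\[
\bigl\|\Psi-(\sqrt p)^{\otimes n}\bigr\|_2\le\sqrt{2^nn^2/N}+|Z^{n/2}-1| .
\]
The right side tends to $0$ in expectation. By \eqref{eq:trace}, the probability
that the list lies in a set $A$ is $\E\langle\Psi,\mathsf M(A)\Psi\rangle+o(1)$,
uniformly in $A$. We claim that this expectation does not depend on $q$.

For a classical learner, $\mathsf M(A)$ is multiplication by a function of the
sample. The expectation is then determined by $\E\Psi(x)^2$, which equals
$\ind_G(x)$ by independence and $\E X_v=1$.

For a quantum learner, it is determined by the kernel $\E[\Psi(x)\Psi(y)]$. The
kernel vanishes unless $x,y\in G$, and then each bin occurs at most once in $x$ and
at most once in $y$. A bin that occurs in both contributes a factor $\E X_v=1$. A bin
that occurs in just one contributes $\E\sqrt{X_v}=1-d$. Neither factor depends on
$q$, which proves the claim.

\smallskip
\noindent\emph{Step 4: the list cannot exploit the individual bins.}
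Put $\zeta=\eps/10$ and $T_q=\E\|X-q\|$. By \eqref{eq:local},
$T_q\le\|q-1\|+\pi$, and every fixed density $h$ satisfies
\[
\E\|X-h\|\ge T_q+(1-4\lambda)\|h-q\| .
\]
Call $h$ \emph{lucky} for $X$ if $\|X-h\|$ is smaller than this right side by more
than $\zeta$. The norm $\|X-h\|$ is a sum of $N$ independent terms, each ranging over
an interval of length at most $2/N$. By Hoeffding's inequality, a fixed $h$ is lucky
with probability at most $e^{-\zeta^2N/2}$.

The learner's list is not fixed, so we use a change of measure. All the states
$(\sqrt p)^{\otimes n}$ lie in the $N^n$-dimensional space of functions that are
constant on products of bins. Let $\Pi$ be the projection onto this space, and put
$\Lambda(A)=\operatorname{tr}(\Pi\,\mathsf M(A)\,\Pi)$. This is a measure on lists
with total mass $N^n$. It does not depend on $X$, and for every $X$ it dominates the
law of the list. By Fubini's theorem, the list contains a lucky density with
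probability at most $N^nLe^{-\zeta^2N/2}=o(1)$.

\smallskip
\noindent\emph{Step 5: conclusion.}
With probability $1-o(1)$, we have $|Z-1|\le\zeta$ and $\|X-q\|\le T_q+\zeta$, and no
member of the list is lucky. In that case $\opt_k(p)\le T_q+2\zeta$, and an accurate
member $h$ of the list satisfies
\[
T_q+(1-4\lambda)\|h-q\|-2\zeta\le\|h-p\|\le(1+\gamma)(T_q+2\zeta)+\eps .
\]
This implies \eqref{eq:cover}. So for each $q$, the list satisfies \eqref{eq:cover}
with probability at least $\rho-o(1)$. By Step 3, the same is true for all $q$ under
a single distribution on lists. By averaging, some list satisfies \eqref{eq:cover}
for a fraction $\rho-o(1)$ of $\calF$. Since $\calF$ is finite, this fraction is at
least $\rho$ once $N$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\gamma=C-1$, $\lambda=\eta/26$, $\theta=2-C-\eta$ and $s=\sigma_r(\theta)$.
Choose $r_+\ge1$ and $r_-\ge0$ with $r_++r_-=r$ and
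$\lceil\theta r_+\rceil+\lceil\theta r_-\rceil=s$. We will prove that
\begin{equation}\label{eq:goal}
\rho\le L\,e^r\bigl(4\eps^\beta/\lambda^3\bigr)^s,
\end{equation}
which implies the theorem. Define
\[
\begin{array}{lll}
M=\lfloor\lambda^2/\eps\rfloor,&a=\lambda&\text{in the classical model},\\[2pt]
M=\lfloor\lambda^{3/2}/\sqrt\eps\rfloor,&a=\lambda^2/M&\text{in the quantum model}.
\end{array}
\]
If $M=0$ then \eqref{eq:goal} is trivial. So assume $M\ge1$, in which case
$M\ge\lambda^2\eps^{-\beta}/2$.

\smallskip
\noindent\emph{The family.}
Divide $[0,1/2)$ into $r_+$ equal blocks, and each block into $M$ equal
\emph{sites}. Let $S_+$ be the union of one site from each block. If $r_-\ge1$,
define $S_-$ in the same way from $r_-$ blocks of $[1/2,1)$. Otherwise let $S_-$ be
empty. Let $\calF$ consist of all the densities
\[
q=1+a\bigl(\ind_{S_+}-|S_+|\bigr)-a\bigl(\ind_{S_-}-|S_-|\bigr).
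\]
Each has at most $2r+1\le k$ parts and satisfies $|q-1|\le a$. The distance
$t=\|q-1\|$ is the same for all of them, and $a/(2M)\le t\le a/M$. We have $q>1$
exactly on $S_+$, and each site of $S_+$ carries excess mass $t/(2r_+)$. If
$r_-\ge1$, then $q<1$ exactly on $S_-$, and each of its sites lacks mass
$t/(2r_-)$.

In both models our choice of $M$ and $a$ gives $\eps\le2\lambda t$ and
$\pi\le4\lambda t$. The right side of \eqref{eq:cover} is therefore at most
\[
(\gamma+8\lambda)(1+8\lambda)\,t\le\gamma_1t,
\qquad\text{where }\gamma_1:=\gamma+24\lambda<1 .
\]

\noindent\emph{One hypothesis covers few members.}
Fix a density $h$ that is within $\gamma_1t$ of at least one member of $\calF$. Then
$\|h-1\|\le2t$, so $\int(h-1)_+\le t$. \emph{Mark} a site $I$ in the left half if
$\int_I(h-1)\ge\lambda t/(2r_+)$. At most $2r_+/\lambda$ sites are marked.

Suppose that $q\in\calF$ satisfies $\|h-q\|\le\gamma_1t$. Then
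$\int(q-h)_+\le\gamma_1t/2$, and each unmarked site of $S_+$ contributes at least
$(1-\lambda)t/(2r_+)$ to this integral. So the number of unmarked sites of $S_+$ is at
most
\[
\gamma_1r_+/(1-\lambda)\le(\gamma+26\lambda)r_+=(1-\theta)r_+ .
\]
Thus $S_+$ contains at least $j=\lceil\theta r_+\rceil$ marked sites. Let $m_b$ be the
number of marked sites in block $b$. For a uniformly random $S_+$, this event has
probability at most
\[
\sum_{|T|=j}\ \prod_{b\in T}\frac{m_b}M
\le\frac1{j!}\Bigl(\frac{2r_+}{\lambda M}\Bigr)^j
\le e^{r_+}\Bigl(\frac2{\lambda M}\Bigr)^j ,
\]
where $T$ ranges over sets of blocks. If $r_-\ge1$, the same argument with signs
reversed applies to $S_-$, which is independent of $S_+$. Hence $h$ is within
$\gamma_1t$ of at most a fraction $e^r(2/(\lambda M))^s$ of $\calF$.
Lemma~\ref{lem:hide} and a union bound over $h_1,\dots,h_L$ give \eqref{eq:goal}.
\end{proof}

Two other choices of $\calF$ handle the boundary cases. It is enough to consider
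quantum learners.

\begin{proposition}\label{prop:lowerone}
For $k\ge2$, $\log\Lqu(k,1,\eps)\ge(2k-2)\log(1/\eps)-O(k)$.
\end{proposition}
\begin{proof}
Put $M=\lceil1/\eps\rceil$. Let $\calF$ consist of the densities whose distribution
function interpolates linearly between $(x_0,y_0)=(0,0)$, the points
\[
(x_i,y_i)=\frac1k\Bigl(i+\frac{u_i}M,\ i+\frac{(-1)^i}{50}+\frac{v_i}M\Bigr)
\qquad(1\le i\le k-1),
\]
and $(x_k,y_k)=(1,1)$. Here $u_i$ and $v_i$ are integers of absolute value at most
$M/1000$. Such a density lies in $[0.95,0.985]$ on its odd-numbered parts and in
$[1.015,1.05]$ on its even-numbered parts. Also $|\calF|\ge(M/1000)^{2k-2}$.

Let $q,q'\in\calF$. Between $x_i$ and $x_i'$ the two densities differ by at least
$0.03$, so $\sum_i|x_i-x_i'|\le34\|q-q'\|$. The masses $m_i=y_i-y_{i-1}$ satisfy
\[
\sum_i|m_i-m_i'|\le\|q-q'\|+4\sum_i|x_i-x_i'|=O(\|q-q'\|).
\]
The differences $x_i-x_i'$ and $m_i-m_i'$, for $i<k$, are integer multiples of
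$1/(kM)$, and together with $q$ they determine $q'$. If $\|q-q'\|\le8\eps$, the
absolute values of these $2k-2$ integers sum to $O(k)$. Hence every ball of radius
$4\eps$ contains $2^{O(k)}$ members of $\calF$. Now apply Lemma~\ref{lem:hide} with
$\gamma=0$ and $a=\lambda=1/8$, for which the radius in \eqref{eq:cover} is $4\eps$.
\end{proof}

\begin{proposition}\label{prop:lowertwo}
For fixed $C\in(1,2)$ and $\eps\to0$, $\Lqu(2,C,\eps)=\Omega(\log(1/\eps))$, with a
constant depending on $C$.
\end{proposition}
\begin{proof}
Put $\gamma=C-1$, $\theta=2-C$, $\lambda=\theta/50$ and $a=\lambda\sqrt\eps$, so that
$\pi\le\eps$. Let $q_b$ equal $1+b$ on $[0,1/2)$ and $1-b$ on $[1/2,1)$. Let $b$ range
over the numbers $a(\theta/8)^j$, $j\ge0$, that are at least $\eps/\lambda$. There are
$\Omega(\log(1/\eps))$ of them. Since $\|q_b-1\|=b$, the radius in \eqref{eq:cover}
is at most
\[
(\gamma+3\lambda)(1+8\lambda)\,b\le(1-\theta/2)\,b .
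\]
A density $h$ within this distance of $q_b$ satisfies $\theta b/2\le\|h-1\|\le2b$.
These ranges are disjoint for different $b$. So each $h$ covers at most one $q_b$,
and Lemma~\ref{lem:hide} gives the bound.
\end{proof}

The results stated in the introduction now follow.

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:ends}]
If $C$ is not a fraction with denominator at most $r$, then
$\sigma_r(2-C\pm\eta)=\sigma_r(2-C)$ for a sufficiently small $\eta$ that depends only
on $k$ and $C$. Theorems~\ref{thm:upper} and~\ref{thm:lower} then give the first
statement of Theorem~\ref{thm:main}. For the second statement take
$\eta=(\log(1/\eps))^{-1/2}$. Both error terms are then $o(k\log(1/\eps))$, and
$\sigma_r(2-C\pm\eta)=(2-C)k/2+O(\eta k+1)$.

Part (i) of Theorem~\ref{thm:ends} follows from Propositions~\ref{prop:upperone}
and~\ref{prop:lowerone}, since $\Lqu\le\Lcl$. In part (ii), the lower bound is
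Proposition~\ref{prop:lowertwo}. The upper bound is Theorem~\ref{thm:upper} with
$\eta=C-1$, because $r=0$ and $\sigma_0=0$ when $k=2$.
\end{proof}

\end{document}
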